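# On the Convergence of Pattern Search Algorithms for Smooth Functions and Almost Every Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a compact level set of a continuously differentiable function $f:\mathbf R^n\to\mathbf R$, a pattern search method has a stationary limit point. Torczon showed that all limit points are stationary under three further hypotheses: bounded generating matrices, complete polling, and step length parameters that tend to zero. We prove that if $f$ is of class $C^{2n}$, then complete polling can be omitted for almost every basis matrix. If, in addition, countably many $C^n$ hypersurfaces cover the boundary of the stationary set, the hypothesis on the step lengths can be omitted too. For $f$ of class $C^{3n}$ and almost every basis, we also prove that all limit points of the unmodified Hooke–Jeeves method are stationary. Examples show that the general theorem fails if "almost every" is replaced by "every," if $f$ is only $C^1$, or if the generating matrices are unbounded.

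**Key words.** unconstrained optimization, direct search methods, pattern search, simple decrease, opportunistic polling, Hooke–Jeeves method, multidirectional search, Sard's theorem

**AMS subject classifications.** 90C56, 65K05, 58K05

## 1. Introduction

We consider the solution of
$$\min_{x\in\mathbf R^n} f(x)$$
by pattern search methods, which sample $f$ on a lattice and may accept any point that lowers its value. Torczon [17] proved two convergence theorems for these methods, both for a continuously differentiable function with a compact level set. The first gives $\liminf\|\nabla f(x_k)\|=0$. The second gives
$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0 \tag{1}$$
under three more hypotheses:

- **(H1)** The columns of the generating matrices are uniformly bounded.
- **(H2)** An accepted step is at least as good as each of the $2n$ core trial steps (complete polling).
- **(H3)** The step length parameter $\Delta_k$ tends to zero.

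These hypotheses exclude common algorithms. Opportunistic polling, which stops at the first improvement, does not enforce (H2). Multidirectional search enforces neither (H2) nor (H3). The method of Hooke and Jeeves [8] enforces neither (H1) nor (H2).

Our aim is to obtain (1) for such methods without changing their iterations. For every $f$ of class $C^{2n}$, we show that (H2) is unnecessary unless the basis matrix, scaled by $\Delta_0$, lies in a null set determined by $f$ alone. One null set serves all starting points and all polling rules. If countably many $C^n$ hypersurfaces cover the boundary of the stationary set, then (H3) also holds automatically for almost every basis. For $f$ of class $C^{3n}$ and almost every basis, we prove (1) for the Hooke–Jeeves method, with no condition on the stationary set. We assume no convexity, analyticity, or nondegeneracy.

Audet [2] showed that a pattern search method can have nonstationary limit points, so Torczon's first theorem cannot be strengthened to (1) without some additional assumption. The analyses of Audet and Dennis [3] and of Dolan, Lewis, and Torczon [5] relate stationarity to small values of $\Delta_k$ at unsuccessful iterations. General results of the form (1) use complete polling or a sufficient decrease test; see [12, 13] and the surveys [6, 11]. Céa [4] proved convergence of the Hooke–Jeeves method for strictly convex functions. We know of no earlier result that obtains (1) from a generic choice of the basis.

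We use Torczon's first theorem and a version of the telescoping argument in her second. The new step is to show that a nonstationary limit point forces infinitely many incidences between a level set and a configuration built from the basis. The idea that a generic linear map excludes such incidences comes from Mather's work on generic projections [14]; see also [9] and, for convex surfaces, [7]. We need it with finite smoothness and for all critical levels at once, of which there may be uncountably many. We therefore give a direct proof from Sard's theorem.

The methods are recalled in §2, and the main theorem is proved in §3. Counterexamples appear in §4, particular algorithms in §5, and open questions in §6. The genericity statements are proved in §7.

**Notation.** Norms are Euclidean unless marked otherwise, and "null" refers to Lebesgue measure. Throughout, $f:\mathbf R^n\to\mathbf R$ is continuously differentiable on an open set $U$, and
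$$L(x_0)=\{x: f(x)\le f(x_0)\}\ \text{ is a compact subset of } U. \tag{2}$$
We put
$$X_*=\{x\in U:\nabla f(x)=0\},\qquad S(\varphi)=\{x\in U: f(x)=\varphi,\ \nabla f(x)\ne0\}.$$
The boundary $\partial X_*$ is taken relative to $U$. An affine space $x+W$ is *tangent* to $S(\varphi)$ at $y$ if $y\in(x+W)\cap S(\varphi)$ and $\nabla f(y)\perp W$. We allow $W=\{0\}$.

## 2. The Generalized Pattern Search Method

We use the framework of [17] without change.

**2.1. The Pattern.** A method has a nonsingular *basis matrix* $B\in\mathbf R^{n\times n}$ and integer *generating matrices* $C_k=[M_k\ \ {-M_k}\ \ L_k]$. The $M_k$ belong to a finite set of nonsingular $n\times n$ matrices, and $L_k$ contains a zero column. The *core steps* are the columns of $\pm\Delta_kBM_k$.

**2.2. The Iteration.** Fix a rational number $\tau>1$, a negative integer power $\theta$ of $\tau$, and a finite set $\Lambda$ of nonnegative integer powers of $\tau$. Write $\lambda=\max\Lambda$.

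**Algorithm 1.** Given $x_0$ and $\Delta_0>0$, repeat for $k=0,1,\dots$:

- a) Choose $s_k=\Delta_kBc_k$, with $c_k$ a column of $C_k$. If some core step lowers $f$, then $s_k$ must lower $f$.
- b) If $f(x_k+s_k)<f(x_k)$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and choose $\Delta_{k+1}\in\Lambda\Delta_k$.
- c) Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$.

The iterates depend on $\Delta_0$ and $B$ only through their product. Except in §4, *we absorb $\Delta_0$ into $B$ and take $\Delta_0=1$.* Each $\Delta_k$ is then an integer power of $\tau$.

Under (2), Theorems 3.3 and 3.5 of [17] state that
$$\liminf_{k\to\infty}\Delta_k=0,\qquad \liminf_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{3}$$
In particular, (H3) holds when $\Lambda=\{1\}$. Let $f_*=\lim f(x_k)$. Every limit point of $\{x_k\}$ has the value $f_*$, and (3) gives $f_*\in f(X_*)$.

## 3. The Convergence Theory

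We first identify the configurations that can obstruct convergence. We then treat the step length parameter, and finally the gradients.

**3.1. The Algebraic Structure of the Limit Points.** When the step lengths fail to vanish, the limit points inherit the rational structure of the iterates.

**Lemma 3.1.** *Let $k_j<l_j$ be indices such that $\inf_j\Delta_{l_j}>0$ and the number of successful iterations in $[k_j,l_j)$ tends to infinity. Let $K$ be a closed set containing $x_k$ whenever $k_j\le k\le l_j$. Then some translate of $B\mathbf Q^n$ contains infinitely many limit points of $\{x_k\}$ that lie in $K$.*

*Proof.* Let $\delta=\inf_j\Delta_{l_j}$, and list the successful indices in $[k_j,l_j)$ as $k(j,1)>k(j,2)>\cdots$. For fixed $i$, the index $k(j,i)$ is defined for large $j$ and tends to infinity. For $k=k(j,i)$ we have
$$\Delta_k\ge\delta\lambda^{-i},\qquad \Delta_k\|c_k\|\le\|B^{-1}\|\operatorname{diam}L(x_0).$$
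Since $\Delta_k$ is a power of $\tau$ and $c_k$ is a nonzero integer vector, $s_{k(j,i)}$ takes finitely many values as $j$ varies. All of them lie in $B\mathbf Q^n$.

Pass to a diagonal subsequence on which $x_{l_j}\to x$ and, for each $i$, $s_{k(j,i)}=Bq_i$ for all large $j$. Then
$$x_{k(j,i)}=x_{l_j}-B(q_1+\dots+q_i)\longrightarrow x-B(q_1+\dots+q_i)\in K.$$
The partial sums are distinct because $f(x_{k(j,i)})$ is strictly increasing in $i$. $\square$

**Definition 3.2.** A nonsingular matrix $B$ is *resonant* if there are $\varphi\in f(X_*)$ and $x\in\mathbf R^n$ for which one of the following holds.

- **(R1)** The set $(x+B\mathbf Q^n)\cap S(\varphi)$ is infinite.
- **(R2)** For some subspace $V$ spanned by integer vectors, $x+BV$ is tangent to $S(\varphi)$ at infinitely many points.

A set is *thin* if it is covered by countably many sets $\{h=0\}$, where each $h$ is a $C^n$ function with nowhere vanishing gradient on an open subset of $\mathbf R^n$.

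We defer the proof of the next result to §7.

**Proposition 3.3.**

*(a) If $f\in C^{2n}(U)$, the resonant matrices form a null set.*

*(b) If $E$ is thin, then for almost every $B$, every translate of $B\mathbf Q^n$ meets $E$ in a finite set.*

**3.2. The Limiting Behavior of the Step Length Parameter.** The following theorem needs no bound on the generating matrices.

**Theorem 3.4.** *Suppose that $B$ is not resonant and that every translate of $B\mathbf Q^n$ meets $\partial X_*$ in a finite set. Then $\Delta_k\to0$.*

*Proof.* Suppose that $\inf_j\Delta_{l_j}>0$ for some $l_j\to\infty$. Then infinitely many iterations are successful, so $f(x_k)>f_*$ for all $k$. Lemma 3.1, with $k_j=0$, gives infinitely many limit points in one translate of $B\mathbf Q^n$.

None of them is interior to $X_*$, since $f$ would equal $f_*$ in a neighborhood of such a point. Each therefore lies in $S(f_*)$ or in $\partial X_*$. By hypothesis the translate meets both sets finitely often, a contradiction. $\square$

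We will apply this when $\partial X_*$ is thin, which holds if $X_*$ is countable or is a countable union of $C^n$ submanifolds of positive codimension. For $f\in C^\infty$ the condition restricts only the points where all derivatives of positive order vanish. Indeed, any other stationary point lies on one of the hypersurfaces $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$.

**3.3. First-Order Stationary Point Convergence.**

**3.3.1. Nonresonant Bases.** For a nonresonant basis, a small $\Delta_k$ indicates a small gradient at successful iterations as well as unsuccessful ones.

**Theorem 3.5.** *Suppose that $B$ is not resonant and that (H1) holds. Then $\nabla f(x_k)\to0$ along every subsequence on which $\Delta_k\to0$.*

*Proof.* Let $\Omega$ be the set of nonstationary points that are limits of subsequences on which $\Delta_k\to0$. By compactness it suffices to show that $\Omega$ is empty. Suppose it is not.

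By (H1), the nonzero columns of the $C_k$ form a finite set $D$. Put
$$D(x)=\{c\in D:\nabla f(x)^TBc=0\}.$$
Choose $\bar x\in\Omega$ so that $D(\bar x)$ has the fewest elements, and let $V=\operatorname{span}D(\bar x)$. Choose $r,\gamma>0$ so that the closed ball of radius $2r$ about $\bar x$ lies in $U\setminus X_*$ and, on this ball,
$$|\nabla f(x)^TBc|\ge\gamma\|Bc\|\qquad\text{for all }c\in D\setminus D(\bar x). \tag{4}$$
Take $k_j\to\infty$ with $x_{k_j}\to\bar x$ and $\Delta_{k_j}\to0$. By (3) there is a first index $l_j>k_j$ with $\|x_{l_j}-\bar x\|>r$.

We claim that
$$\max_{k_j\le k<l_j}\Delta_k\longrightarrow0. \tag{5}$$
Otherwise, along a subsequence, there are $l_j'\in[k_j,l_j)$ with $\inf_j\Delta_{l'_j}>0$. A success multiplies $\Delta_k$ by at most $\lambda$, so the number of successes in $[k_j,l_j')$ tends to infinity. Apply Lemma 3.1 with $K$ the closed ball of radius $r$ about $\bar x$. The resulting limit points lie in $S(f_*)$, so (R1) holds. This contradiction proves (5).

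By (5) and (H1), the steps taken in $[k_j,l_j)$ tend uniformly to zero. For large $j$, a successful step in this range with $c_k\notin D(\bar x)$ satisfies
$$f(x_k)-f(x_{k+1})\ge\gamma\|s_k\|,$$
by (4) and the mean value theorem. All other successful steps lie in $BV$. Summing gives
$$\operatorname{dist}(x_k,\ x_{k_j}+BV)\le\frac{f(x_{k_j})-f_*}{\gamma}\longrightarrow0\qquad(k_j\le k\le l_j). \tag{6}$$

Fix $\rho\in(0,r)$, and let $i_j$ be the first index after $k_j$ with $\|x_{i_j}-\bar x\|\ge\rho$. Then $\|x_{i_j}-\bar x\|\to\rho$, and $i_j<l_j$ for large $j$. Let $y_\rho$ be a limit point of $\{x_{i_j}\}$. By (5) and (6), $y_\rho\in\Omega\cap(\bar x+BV)$.

By (4), $D(y_\rho)\subset D(\bar x)$, and the choice of $\bar x$ forces equality. Thus $\bar x+BV$ is tangent to $S(f_*)$ at $y_\rho$. These points are distinct for distinct $\rho$, so (R2) holds, a contradiction. $\square$

**3.3.2. The Main Result.**

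**Theorem 3.6.** *Let $f\in C^{2n}(U)$. There is a null set $\mathcal N\subset\mathbf R^{n\times n}$, depending only on $f$ and $U$, such that the following hold for every $B\notin\mathcal N$, every $x_0$ satisfying (2), and every run of Algorithm 1.*

*(a) If (H1) and (H3) hold, then $\lim\|\nabla f(x_k)\|=0$.*

*(b) If $\partial X_*$ is thin, then (H3) holds. Hence (H1) alone gives $\lim\|\nabla f(x_k)\|=0$.*

*(c) If $X_*$ is countable and (H1) holds, then $\{x_k\}$ converges to a stationary point.*

*Proof.* Let $\mathcal N$ consist of the singular matrices, the resonant matrices, and, if $\partial X_*$ is thin, the exceptional matrices of Proposition 3.3(b) for $E=\partial X_*$. Parts (a) and (b) follow from Theorems 3.5 and 3.4.

In (c), part (b) shows that $x_{k+1}-x_k\to0$ and that all limit points lie in $X_*$. The limit set of a bounded sequence with vanishing increments is connected. A nonempty, countable, connected subset of $\mathbf R^n$ is a single point. $\square$

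For part (a), one random rotation of any given basis $B_0$ suffices. Under (H3), (5) is automatic, so only (R2) must be excluded, and (R2) is a condition on the subspaces $BV$. The map $B\mapsto BV$ is a submersion onto a Grassmannian, so by Proposition 3.3 the offending subspaces form a null set. If $Q$ is uniformly distributed on the orthogonal group, each $QB_0V$ is uniformly distributed on its Grassmannian. Hence $QB_0$ almost surely avoids (R2).

## 4. The Limits of the Theory

Theorem 3.6 asks for a generic basis and more smoothness than [17] does, and it retains (H1). We show that none of these three requirements can simply be deleted. In each example $\theta=1/2$ and $\Lambda=\{1\}$, so (H3) holds.

**4.1. Exceptional Bases Exist.** Let $\psi\in C^\infty(\mathbf R)$ equal $-1$ on $(-\infty,-1]$, equal $1$ on $[1,\infty)$, and increase strictly in between. Let $\chi\ge0$ be smooth, vanish on $[-2,2]$, and tend to infinity at $\pm\infty$. The function
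$$f(u,y,z)=y^2\bigl(1+y\psi(u)+y^2\bigr)+z^2+z\bigl(1-\psi(u)^2\bigr)+\chi(u)$$
is $C^\infty$ and has compact level sets. Take $B=I$, poll $\pm e_1,\pm e_2,\pm e_3$ in this order, and accept the first improvement. Start at $(-1,1/12,0)$ with $\Delta_0=1/4$.

For $|y|\le1/3$, the factor $1+y\psi+y^2$ lies in $[2/3,13/9]$. In this range, multiplying $|y|\neq0$ by at least two therefore increases $f$, whatever the signs.

Suppose that $|y|=\Delta/3$, $u=-\operatorname{sign}y$, and $z=0$, as at the start. All six polls fail, and $\Delta$ is halved. The next iteration replaces $y$ by $-y/2$. Steps along $\pm e_1$ then carry $u$ to the other end of $[-1,1]$, and the situation repeats. Thus the origin is a limit point, although $\partial f/\partial z=1-\psi(0)^2>0$ there.

**4.2. Continuous Differentiability Is Not Enough.** The next construction combines a Cantor set device of the kind used by Whitney [18] and Kaufman [10] with a spiral valley as in [1].

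**Proposition 4.1.** *There are $f\in C^1(\mathbf R^6)$ with compact level sets, a number $\Delta_0>0$, a fixed generating matrix, and a nonempty open set of bases, for each of which some run of Algorithm 1 has a nonstationary limit point.*

*Proof.* Write $x=(\xi,p,h)\in\mathbf R^2\times\mathbf R^3\times\mathbf R$.

*A hypersurface with many tangent planes.* Since $14^2\cdot2^3\le12^3$, the open unit cube of $\mathbf R^3$ contains disjoint closed cubes of side $1/13$, one for each label $(a,b)\in\{0,\dots,13\}^2\times\{0,1\}^3$. Choose smooth cutoffs equal to one near these cubes, with disjoint supports inside the unit cube. Repeat inside each cube by similarity. A cube $Q$ of generation $j$ then has a label $(a_Q,b_Q)$, a center $p_Q$, and a cutoff $\psi_Q$. Put
$$u(\xi,p)=\sum_{j\ge1}\ \sum_{Q\text{ of generation }j}\psi_Q(p)\left[14^{-j}a_Q^T\xi+2^{-j}b_Q^T(p-p_Q)\right].$$
For bounded $\xi$, the $j$th term has $C^1$ norm $O((13/14)^j)$. So $u\in C^1$, and $|u|=O(1+\|\xi\|)$.

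Given $(\alpha,\beta)\in[0,1]^2\times[0,1]^3$, the digits of $\alpha$ in base 14 and of $\beta$ in base 2 select nested cubes. Their common point $\bar p$ satisfies $\nabla u(\xi,\bar p)=(\alpha,\beta)$ for all $\xi$. Let $\omega$ be a nondecreasing modulus of continuity of $\nabla u$ on $\{\|\xi\|\le2\}$. On the hyperplane
$$P=\{h=u(0,\bar p)+\alpha^T\xi+\beta^T(p-\bar p)\}$$
we have, for $\|\xi\|\le2$,
$$|h-u(\xi,p)|\le\|p-\bar p\|\,\omega(\|p-\bar p\|). \tag{7}$$

*The function.* Choose strictly decreasing powers of two $\delta_j\le j^{-3}$ with $\omega(4\delta_j)\le e^{-7j}$. Choose a smooth $w>0$ with $w'(t)\to0$ and $w(t)\le\delta_j$ for $t\ge2\pi j$. The formula
$$\xi=(1+1/t+\rho)(\cos t,\sin t),\qquad t>10,\quad|\rho|<t^{-2},$$
gives coordinates near the spiral $\gamma(t)=(1+1/t)(\cos t,\sin t)$. In these coordinates set
$$g(\xi)=\chi_0(t)\,\chi_1(t^2\rho)\,e^{-t}\Bigl(1+\sqrt{\rho^2+w(t)^2}\Bigr),$$
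and set $g=0$ elsewhere. The smooth cutoff $\chi_0$ is zero for $t\le11$ and one for $t\ge12$. The smooth cutoff $\chi_1$ is supported in $(-1,1)$ and is one on $[-1/2,1/2]$. Both $g$ and $\nabla g$ are $O(t^2e^{-t})$, while the distance to the unit circle is at least $1/(2t)$. Hence $g\in C^1(\mathbf R^2)$.

Let $A(\xi)\in[0,1]$ be smooth, vanish for $\xi_1\ge0$, and satisfy $A(-1,0)=1$. For a large constant $K$, define
$$f(x)=g(\xi)+A(\xi)\bigl(h-u(\xi,p)\bigr)+\max\{0,\|x\|^2-K\}^2.$$
The last term makes the level sets compact and vanishes near all points used below.

Let $t\in[2\pi j,2\pi(j+1)]$ and $\Delta\le\delta_{j-1}$. Suppose that $\xi-\gamma(t)=O(\Delta)$, and let $R$ and $T$ be its components along $(\cos t,\sin t)$ and $(-\sin t,\cos t)$. The spiral coordinates of $\xi$ are $(t+T,R)+o(\Delta)$. Therefore, uniformly as $j\to\infty$,
$$e^tg(\xi)=1-T+\sqrt{R^2+w(t)^2}+o(\Delta). \tag{8}$$
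The same formula holds for $e^tf(x)$ if $\xi_1\ge0$. By (7) and $7>2\pi$, it also holds if $x\in P$ and $\|p-\bar p\|\le4\Delta$.

*The run.* Let $B$ range over a small neighborhood of the matrix with columns $e_i+e_6/2$ for $i\le5$ and $e_6$. The first five columns of $B$ span the graph of a linear form $(\alpha,\beta)\in[0,1]^5$. Take the corresponding $\bar p$ and $P$. Let $M$ have columns $10e_1+e_i$, $1\le i\le6$, and let $L$ contain all integer vectors with $\|c\|_\infty\le30$.

Call $x$ *$\varepsilon$-close to $t$* if $x\in P$ and $\|(\xi,p)-(\gamma(t),\bar p)\|_\infty\le\varepsilon$. For large $j$, uniformly in $B$, two moves are available.

- *Advance.* If $x$ is $2\Delta$-close to $t$, rounding gives a column $c\in\mathbf Z^5\times\{0\}$ of $L$ such that $x+\Delta Bc$ is $\Delta$-close to $t+20\Delta$. This step increases $T$ by at least $15\Delta$ and ends with $|R|\le2\Delta$. By (8), it lowers $f$. Replace $t$ by $t+20\Delta$.
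- *Refine.* Suppose that $x$ is $\Delta$-close to $t\in I_j=[2\pi j,2\pi j+1/j]$ and $\Delta>\delta_j$. At $x$ we have $|R|\le 2\Delta$, and the square root in (8) is at most $3\Delta$. Each core step changes $T$ by at most $2\Delta$ and ends with $|R|\ge7\Delta$. All core steps thus increase $f$, so we may take the zero step and halve $\Delta$. The point is then $2\Delta$-close to $t$ for the new $\Delta$.

For a large $J$, start at the point that is $0$-close to $t=2\pi J$, with $\Delta_0=\delta_J$. Advance repeatedly, refining once after each advance that ends with $t\in I_j$ and $\Delta>\delta_j$. The run enters $I_j$ with $\Delta=\delta_{j-1}$. It reaches $\Delta=\delta_j$ before leaving, because $40\delta_{j-1}<1/j$.

Hence $t\to\infty$, and there is a limit point with $\xi=(-1,0)$. At that point $\partial f/\partial h=1$. $\square$

**4.3. The Bound on the Generating Matrices Is Needed.** Let $f\in C^\infty(\mathbf R)$ have compact level sets and finitely many stationary points, with $f(x)=x^2$ on $[-1/2,1/2]$ and $f(x)=1-x$ near $1$. Let $b=\Delta_0B$ be any irrational number in $(0,1/4)$. Put $h_j=2^{-j}b$ and $d_j(x)=\operatorname{dist}(x,h_j\mathbf Z)$.

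The positive numbers $q_j=d_j(1)/h_j$ satisfy $q_{j+1}=\min\{2q_j,1-2q_j\}$, so $q_{j-1}\ge1/3$ for infinitely many $j$. For those $j$ we have $d_{j-1}(1)\ge2h_j/3$ and $d_j(1)\le h_j/3$. If $j$ is also large, then
$$d_j(y)^2<f(y)<d_{j-1}(y)^2\qquad\text{for }y\in Y_j=(1-h_j^2/3,\ 1-h_j^2/6). \tag{9}$$
By Baire's theorem, some $x_0\in(-b/2,b/2)$ lies in $Y_j+h_{j-1}\mathbf Z$ for infinitely many such $j$.

At step length $h_j$, move to a point of $x_0+h_j\mathbf Z$ nearest to zero, unless already at one. The next iteration is unsuccessful. By (9), infinitely many of these moves can be replaced by two successful steps that pass through $Y_j$, using suitable columns of $L_k$. The nonstationary point $1$ is then a limit point.

## 5. The Particular Pattern Search Methods

**5.1. Opportunistic Polling.** Consider a fixed generating matrix and $\Lambda=\{1\}$, with the trial points examined in any order and the first improvement accepted. Both (H1) and (H3) hold. For $f\in C^{2n}(U)$, Theorem 3.6(a) gives (1) for almost every basis. In particular, almost every rotation of the directions repairs the failure in §4.1.

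**5.2. The Method of Hooke and Jeeves.** A *sweep* from a point treats $i=1,\dots,n$ in turn. It moves by $\Delta_kBe_i$ if that lowers $f$, and otherwise by $-\Delta_kBe_i$ if that lowers $f$. Its total displacement is $\Delta_kBe$ for a *sweep vector* $e\in\{-1,0,1\}^n$.

If iteration $k-1$ was successful, iteration $k$ sweeps from $x_k+(x_k-x_{k-1})$ and accepts the result if its value is below $f(x_k)$. We then call it a *pattern iteration*. In all other cases the iteration is a *restart*: it sweeps from $x_k$ and succeeds if $e\ne0$. This is an instance of Algorithm 1 with $\Lambda=\{1\}$ [17, §5.3].

Since (H1) is not enforced, we need one more kind of resonance.

- **(R3)** There are $\varphi\in f(X_*)$, a nonzero $\sigma\in\{-1,0,1\}^n$, vectors $p,v$, and a nonempty open interval $I$ with the following property. For $V=\operatorname{span}\{e_i:\sigma_i=0\}$ and each $t\in I$, the space $B(p+tv+\tfrac12t^2\sigma+V)$ is tangent to $S(\varphi)$ at some point.

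**Proposition 5.1.** *If $f\in C^{3n}(U)$, the nonsingular matrices satisfying (R3) form a null set.*

The proof is in §7.

**Theorem 5.2.** *If $B$ does not satisfy (R3), the Hooke–Jeeves iterates satisfy $\lim\|\nabla f(x_k)\|=0$ for every $x_0$ satisfying (2). In particular, this holds for almost every $B$ when $f\in C^{3n}(U)$.*

*Proof.* Put $g(\eta)=f(B\eta)$, $\eta_k=B^{-1}x_k$, and $d_k=\eta_{k+1}-\eta_k$. Balls and diameters in this proof use the maximum norm. By (3), $\Delta_k$ decreases to zero.

*The steps tend to zero.* Suppose a component of $d_k$ has absolute value $m\Delta_k$. If $m\ge2$, iteration $k$ is a pattern iteration and $\Delta_{k-1}=\Delta_k$. The same component of $d_{k-1}$ then has the same sign and absolute value at least $(m-1)\Delta_k$. Continuing backward and summing gives $m^2\Delta_k/2\le\operatorname{diam}B^{-1}L(x_0)$. Hence, for some $\kappa>0$,
$$\|d_k\|_\infty\le\kappa\sqrt{\Delta_k}. \tag{10}$$

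*Late restarts avoid nonstationary limit points.* Suppose that $\bar\eta$ is a limit point with $w=\nabla g(\bar\eta)\ne0$. Let $\varepsilon$ be half the smallest nonzero $|w_i|$. Choose $r>0$ so that $\|\nabla g-w\|_1\le\varepsilon$ on the ball of radius $3r$ about $\bar\eta$.

For large $k$ with $\eta_k$ in the $2r$-ball, (10) shows that all points examined lie in the $3r$-ball. Each sweep vector then has $i$th component $-\operatorname{sign}w_i$ whenever $w_i\ne0$, so $w^Te=-\|w\|_1$. If a proposed step $d$ is $\Delta_k$ times a sum of $m$ such vectors, then $\|d\|_\infty\le m\Delta_k$ and
$$g(\eta_k+d)-g(\eta_k)\le w^Td+\varepsilon\|d\|_\infty\le-\tfrac12m\Delta_k\|w\|_1. \tag{11}$$

Suppose a late restart occurs in the $r$-ball. By induction, (11) applies to it and to all following iterations while the iterates remain in the $2r$-ball. All of them succeed with the same step length parameter, and each lowers $g$ by a fixed positive amount. So the iterates leave that ball, and by (11) the total decrease is at least $r\|w\|_1/2$. This is impossible for large $k$, since $g(\eta_k)\to f_*$. Thus all late iterations in the $r$-ball are pattern iterations.

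*The limiting motion.* We rescale time by $\sqrt{\Delta_k}$, as is customary for methods with momentum [16]. Take $\eta_{k_j}\to\bar\eta$, and put $h_j=\sqrt{\Delta_{k_j}}$ and $T=r/(4\kappa)$. For large $j$ and $0\le l\le T/h_j+2$, (10) keeps $\eta_{k_j+l}$ in the $r$-ball. These iterations are therefore pattern iterations with step length parameter $h_j^2$.

Define piecewise linear functions by
$$X_j(lh_j)=\eta_{k_j+l},\qquad Y_j(lh_j)=d_{k_j+l}/h_j.$$
On the $l$th piece, $X_j'=Y_j(lh_j)$, and $Y_j'$ is the sweep vector of iteration $k_j+l+1$. Both families are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly on $[0,T]$ to $(X,Y)$, with $X'=Y$. Each $BX(t)$ is a nonstationary limit point of $\{x_k\}$ and so lies in $S(f_*)$.

Choose $t_0\in(0,T)$ at which $\nabla g(X(t))$ has the most nonzero components. On a small closed interval about $t_0$, the vector $\sigma=-\operatorname{sign}\nabla g(X(t))$ is constant and nonzero. If $\sigma_i\ne0$, the sweep vectors belonging to this interval have $i$th component $\sigma_i$ for large $j$. Hence the $i$th component of $Y$ has derivative $\sigma_i$ there.

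With $V$ as in (R3), it follows that $X(t)\in p+tv+\frac12t^2\sigma+V$ for some $p,v$, and that $\nabla g(X(t))\perp V$. This is (R3), a contradiction. All limit points are therefore stationary, and compactness gives (1). $\square$

**5.3. Multidirectional Search.** In [17, §5.4] this method is written as an instance of Algorithm 1. The basis is an edge matrix of the initial simplex, and the entries of $C_k$ are bounded by the integer expansion factor. Thus (H1) holds. If $f\in C^{2n}(U)$ and $\partial X_*$ is thin, Theorem 3.6(b) gives both $\Delta_k\to0$ and (1) for almost every edge matrix, with the expansion steps retained.

## 6. Conclusions

For a $C^{2n}$ function on a compact level set, a generic basis can replace complete polling in Torczon's stronger theorem. When the boundary of the stationary set is thin, it also forces the step length parameter to zero. For $C^{3n}$ functions, it gives stationarity of all limit points of the Hooke–Jeeves method. Torczon's theorem remains the one to use for a prescribed basis or a function that is only $C^1$.

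We have not determined the least order of smoothness that suffices, or whether thinness can be omitted from Theorem 3.6(b). We also leave open whether the Hooke–Jeeves method can actually fail for an exceptional basis.

## 7. Appendix

We prove Propositions 3.3 and 5.1 together.

**7.1. A Consequence of Sard's Theorem.** Sard's theorem [15] states that the critical values of a $C^s$ map from a $q$-dimensional manifold to $\mathbf R^N$ form a null set if $s\ge\max\{1,q-N+1\}$.

**Lemma 7.1.** *Let $\Phi(\zeta,B)$ be a $C^s$ map, $s\ge1$, from an open subset of $\mathbf R^a\times\mathbf R^N$ to a Euclidean space. The set of $B$ for which some $\zeta$ satisfies*
$$\Phi(\zeta,B)=0,\qquad \operatorname{rank}D\Phi(\zeta,B)>\operatorname{rank}D_\zeta\Phi(\zeta,B)\ge a-s$$
*is null.*

*Proof.* At such a point let $\rho=\operatorname{rank}D_\zeta\Phi$, and select $\rho+1$ components of $\Phi$ with independent gradients. The set where these components vanish and have independent gradients is a $C^s$ manifold of dimension $a+N-\rho-1$.

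At the given point, a nontrivial combination of the selected gradients has zero $\zeta$-part and hence nonzero $B$-part. The point is therefore critical for the projection of the manifold onto $B$. Since $s\ge a-\rho$, the critical values of this projection form a null set. There are finitely many selections of components. $\square$

**7.2. The Incidence Equations.** We must exclude (R1), (R2), (R3), and the following condition for a thin set $E$:

- **(R4)** Some translate of $B\mathbf Q^n$ meets $E$ in an infinite set.

Let a nonsingular $B$ satisfy one of these. In each case there are a subspace $V$ of dimension $d<n$ and an infinite sequence of points $B\eta_i$ of the form
$$\eta_i=p+t_iv+z_i+u_i,\qquad p,v\in V^\perp,\quad u_i\in V.$$
The cases are as follows.

- In (R1) and (R4), $V=\{0\}$, the term $t_iv$ is absent, and the $z_i\in\mathbf Q^n$ are distinct.
- In (R2), the term $t_iv$ is absent, $z_i=0$, and the $u_i$ are distinct.
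- In (R3), the $t_i$ are distinct rational numbers and $z_i=\frac12t_i^2\sigma$.

In the first three cases, write the critical value as $\varphi=f(y)$ with $\nabla f(y)=0$. Let $\Pi$ be the orthogonal projection onto $V$. The first $m$ points satisfy the $m(d+1)$ equations
$$f(B\eta_i)-f(y)=0,\qquad \Pi B^T\nabla f(B\eta_i)=0\qquad(1\le i\le m). \tag{12}$$
We regard these as $\Phi(\zeta,B)=0$, where $\zeta$ consists of $y,p,u_1,\dots,u_m$ and, in (R3), $v$. Treating $y$ as an unknown handles all critical levels at once. The derivative with respect to $y$ vanishes at the solution under consideration.

In (R4) we instead use the equations $h_i(B\eta_i)=0$, with $\zeta=p$, where each $h_i$ comes from a fixed countable family covering $E$.

There are only countably many choices of $V,m,t_i,z_i,h_i$, and hence of $\Phi$. It suffices to find an $m$ for which our solution satisfies the rank conditions of Lemma 7.1.

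Put $w_i=B^T\nabla f(B\eta_i)$, or $w_i=B^T\nabla h_i(B\eta_i)$ in (R4). In every case $0\ne w_i\in V^\perp$. Put $H_i=B^T\nabla^2f(B\eta_i)B$ if $d>0$, and $H_i=0$ otherwise. For multipliers $(\alpha_i,\nu_i)\in\mathbf R\times V$, write
$$\xi_i=\alpha_iw_i+H_i\nu_i.$$
Express a variation of $B$ as $BG$, with $G\in\mathbf R^{n\times n}$. The corresponding combination of the differentials of the equations is
$$\sum_{i}\xi_i^T(\delta p+t_i\,\delta v+\delta u_i)+\sum_i\bigl(\xi_i^TG\eta_i+w_i^TG\nu_i\bigr). \tag{13}$$
The left null space $\mathcal R_m$ of $D_\zeta\Phi$ therefore consists of the multipliers with
$$\xi_i\in V^\perp\ \text{ for all } i,\qquad\sum_i\xi_i=0,\qquad\text{and, in (R3),}\quad\sum_it_i\xi_i=0. \tag{14}$$
These are at most $md+2n$ linear conditions on $m(d+1)$ unknowns, so $\mathcal R_m\ne\{0\}$ for $m>2n$. Fix the least $m$ with $\mathcal R_m\ne\{0\}$.

**7.3. The Rank Conditions.**

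**Lemma 7.2.** *At the solution under consideration, $\operatorname{rank}D\Phi>\operatorname{rank}D_\zeta\Phi$.*

*Proof.* Otherwise the second sum in (13) vanishes for all $G$ and all multipliers in $\mathcal R_m$. Taking $G$ of rank one gives, on $\mathcal R_m$,
$$\sum_i\bigl((\ell^T\eta_i)\,\xi_i+(\ell^T\nu_i)\,w_i\bigr)=0\qquad\text{for all }\ell\in\mathbf R^n. \tag{15}$$
We construct a linear map $T$ that preserves $\mathcal R_m$ and acts separately on the $m$ blocks $(\alpha_i,\nu_i)$. It will have a single real eigenvalue on each block, and these eigenvalues will be distinct.

In (R1), (R2), and (R4), the $\eta_i$ are distinct. Choose $\ell$ so that the numbers $\mu_i=\ell^T\eta_i$ are distinct, and set
$$T(\alpha_i,\nu_i)=(\mu_i\alpha_i+\ell^T\nu_i,\ \mu_i\nu_i).$$
This replaces $\xi_i$ by $\mu_i\xi_i+(\ell^T\nu_i)w_i$. By (15) and $w_i\in V^\perp$, it preserves (14).

In (R3), take $\ell=2\sigma/\|\sigma\|^2$. Since $\ell\perp V$, we have $\ell^T\nu_i=0$ and $\ell^T\eta_i=\ell^Tp+t_i\ell^Tv+t_i^2$. Then (14) and (15) give $\sum_it_i^2\xi_i=0$. So the map $T$ that multiplies the $i$th block by $t_i$ preserves (14).

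In either case, the nonzero invariant subspace $\mathcal R_m$ contains an eigenvector of $T$, which must be supported on a single block $i$. For this vector, (14) gives $\xi_i=0$. Then (15) gives $(\ell^T\nu_i)w_i=0$ for all $\ell$, so $\nu_i=0$. Finally $\alpha_iw_i=\xi_i=0$, so $\alpha_i=0$. This contradicts the fact that an eigenvector is nonzero. $\square$

*Proof of Propositions 3.3 and 5.1.* It remains to check that $a-\rho\le s$, where $a$ is the number of variables in $\zeta$, $\rho=\operatorname{rank}D_\zeta\Phi$, and $\Phi$ is of class $C^s$. We have $\rho\ge1$ because $0\ne w_1\in V^\perp$, and $\rho\ge(m-1)(d+1)$ by the minimality of $m$. Together these give
$$\rho\ge(m-1)d+1.$$

- In (R1) and (R2), $a=n+(n-d)+md$, so $a-\rho\le2n-1$. If $f\in C^{2n}$, then $\Phi\in C^{2n-1}$.
- In (R3), $a=n+2(n-d)+md$, so $a-\rho\le3n-1$. If $f\in C^{3n}$, then $\Phi\in C^{3n-1}$.
- In (R4), $a=n$ and $\Phi\in C^n$.

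In each case Lemmas 7.1 and 7.2 place $B$ in one of countably many null sets. $\square$

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[3] C. Audet and J. E. Dennis, Jr., *Analysis of generalized pattern searches*, SIAM J. Optim., 13 (2003), pp. 889–903.

[4] J. Céa, *Optimisation: théorie et algorithmes*, Dunod, Paris, 1971.

[5] E. D. Dolan, R. M. Lewis, and V. Torczon, *On the local convergence of pattern search*, SIAM J. Optim., 14 (2003), pp. 567–583.

[6] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[7] G. Ewald, D. G. Larman, and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika, 17 (1970), pp. 1–20.

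[8] R. Hooke and T. A. Jeeves, *"Direct search" solution of numerical and statistical problems*, J. Assoc. Comput. Mach., 8 (1961), pp. 212–229.

[9] S. Ichiki, *Generic linear perturbations*, Proc. Amer. Math. Soc., 146 (2018), pp. 4981–4991.

[10] R. Kaufman, *A singular map of a cube onto a square*, J. Differential Geom., 14 (1979), pp. 593–594.

[11] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

[12] V. Kungurtsev, F. Rinaldi, and D. Zeffiro, *Retraction based direct search methods for derivative free Riemannian optimization*, arXiv:2202.11052.

[13] S. Lucidi and M. Sciandrone, *On the global convergence of derivative-free methods for unconstrained optimization*, SIAM J. Optim., 13 (2002), pp. 97–116.

[14] J. N. Mather, *Generic projections*, Ann. of Math., 98 (1973), pp. 226–245.

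[15] A. Sard, *The measure of the critical values of differentiable maps*, Bull. Amer. Math. Soc., 48 (1942), pp. 883–890.

[16] W. Su, S. Boyd, and E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights*, J. Mach. Learn. Res., 17 (2016), no. 153, pp. 1–43.

[17] V. Torczon, *On the convergence of pattern search algorithms*, Tech. Report CRPC-TR93322, Rice University, 1993; SIAM J. Optim., 7 (1997), pp. 1–25. Section and theorem numbers refer to the report.

[18] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.
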